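\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{mylem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\FF}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{\bf Nonconvex Open-Loop Stackelberg Stochastic Differential Games with Matched Noise: Existence, Uniqueness and a Mean Field Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper is concerned with the solvability of open-loop Stackelberg stochastic differential games with one leader and $N$ followers. The drift and the costs are $C^1$ and Lipschitz in the state, and need not be linear, convex or monotone. The diffusion matrix is constant, and the controls enter linearly in directions that carry noise. Each follower's cost is quadratic in his own control and affine in the leader's. The leader's control has a compact convex range and a strongly convex cost, and she selects among the Nash responses. We show that a change of measure turns her problem, constrained by the global optimality of the followers, into a convex program. Hence, on any horizon, if some strategy admits a Nash response, the game has an equilibrium in the weak formulation, which is unique in law and uses no lottery. For smoother data we prove that the closed consistency condition system, a degenerate forward-backward system, has a unique bounded solution. For convex followers this solution is the equilibrium, and it is adapted to the Brownian filtration. For nonconvex followers it can differ from the equilibrium. Lotteries can become necessary if a follower acts in a noiseless direction or has a nonquadratic control cost. We also construct a mean field Stackelberg game with no optimal decentralized control, all of whose finite versions are uniquely solvable, and we give a class of mean field games that common noise makes uniquely solvable. Finally, we treat unicycle-type swarm robots with heading noise and a bounded command.

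\section{Introduction}

Mean field games, which go back to Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}, describe a large population through a representative player and a consistency condition. When one player commits before the others move, the relevant solution concept is that of Stackelberg; see Ba\c{s}ar and Olsder \cite{BO}. Under the {\it adapted open-loop} (AOL) information structure, the leader announces a stochastic process, and the followers answer with a Nash equilibrium in stochastic processes.

The solvability of such games has mainly been studied in the {\it linear-quadratic} (LQ) case. Yong \cite{Y} treated one follower by Riccati equations, and Sun, Wang and Wen \cite{SWW} analyzed the zero-sum problem. Moon and Ba\c{s}ar \cite{MB} and Fu and Horst \cite{FH} studied mean field versions.

For nonlinear games, Bensoussan, Chen and Sethi \cite{BCS} gave maximum principles, and Bensoussan, Chau and Yam \cite{BCY} obtained necessary conditions in the mean field setting. Our starting point is the work of Huang and Huang \cite{HH}. They formulate a nonlinear game with $1+N$ players and derive, for its mean field limit, a consistency condition system of {\it forward-backward stochastic differential equations} (FBSDEs). Under monotonicity conditions they solve the state equation for a given control of the leader, and the adjoint equation along a given optimal pair. The existence of the centralized equilibrium and of the leader's decentralized optimal control is assumed. The closed system, in which the leader's control is determined by her own adjoint variables, is not solved. Bensoussan, Huang, Wang and Yam \cite{BHWY} proved convergence rates under a solvability hypothesis, whose justification they defer to a separate work.

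Existence theorems are available in other formulations. Djete \cite{D} proved one for a principal with a continuum of agents, and Bergault, Cardaliaguet and Rainer \cite{BCR} obtained relaxed solutions for an informed leader. Both allow additional randomness. Hern\'andez, Hern\'andez Santib\'a\~nez, Hubert and Possama\"i \cite{HHHP} reduced closed-loop games to stochastic target problems. Li, Zhang and Zhu \cite{LZZ} point out that with open-loop controls the usual weak formulation is unavailable for the follower's problem, and they analyze a zero-sum problem heuristically through a coupled FBSDE.

There are two obstacles to a nonlinear open-loop theory. First, a follower with nonlinear dynamics has in general a nonconvex problem, so his maximum principle does not characterize his response. This is the difficulty found by Mirrlees \cite{Mi} in contract theory. Second, even for convex followers, the closed consistency system contains a forward multiplier without noise and need not be monotone. Neither the nondegenerate theory of Ma, Protter and Yong \cite{MPY} and Delarue \cite{De} nor the monotone theory of Peng and Wu \cite{PW} covers it.

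In this paper, we overcome both obstacles for the games of Section 2. In these games the controls enter linearly in the range of a constant diffusion matrix, a property we call {\it matched noise}. The costs are Lipschitz in the state. A follower's cost is quadratic in his own control and affine in the leader's. The leader has a compact convex control set and a strongly convex control cost, and she selects among the Nash responses. No smallness condition is placed on the horizon or the coupling, and the noise may be arbitrarily weak. Our contributions are the following.

(i) If some strategy of the leader admits a Nash response, then the bilevel problem has a solution in the weak formulation. It is unique in law and uses no lottery (Theorem \ref{thm:main}). It is characterized by a global maximum principle with no duality gap (Theorem \ref{thm:dual}). Its value is the limit of the AOL values as the followers' tolerance vanishes (Theorem \ref{thm:aol}). No player's problem is assumed to be convex.

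(ii) For smoother data, the closed consistency system has exactly one bounded solution, and this solution is adapted to the Brownian filtration (Theorem \ref{thm:fbsde}). It minimizes the leader's cost over all solutions of the followers' first-order conditions. For convex followers it is therefore the unique AOL equilibrium (Theorem \ref{thm:suff}). For nonconvex followers it can be the wrong answer (Example \ref{ex:foa}).

(iii) Two of the conditions on the followers cannot be removed. With one follower, every unmatched control matrix admits costs for which the leader needs a lottery. In dimension one, the same holds for every nonquadratic $C^3$ control cost whose second derivative lies between two positive constants (Theorem \ref{thm:sharp}).

(iv) The mean field limit averages out the followers' noise, and existence can be lost with it. We give a game of the form studied in \cite{HH} with a unique centralized equilibrium for every $N$ and no optimal decentralized control (Theorem \ref{thm:mfno}). Matched common noise gives existence and uniqueness for a class of mean field games that are linear and convex in the private state and nonlinear in the aggregate state (Theorem \ref{thm:mfyes}).

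Several ideas come from earlier work. The convexity of sets of Girsanov densities is due to Bene\v{s} \cite{Be}, density and flux variables are familiar from Benamou and Brenier \cite{BB}, and linear obedience constraints from Myerson \cite{My}. Our observation is that open-loop deviations also give affine constraints, if the reference measure is attached to the undeviated path. The use of a multiplier as a state variable follows Marcet and Marimon \cite{MM}. The Riccati equation for the gradient of a decoupling field is studied by Ma, Wu, Zhang and Zhang \cite{MWZZ}, and BMO estimates for such gradients by Fromm, Imkeller and Pr\"omel \cite{FIP}. Our observation here is that the symmetry of the Stackelberg system lets the noise in the state control the noiseless multiplier as well.

The results have limits. The constants depend on $N$, and state costs of quadratic growth on an unbounded state space are not covered. For nonconvex followers we do not know whether the equilibrium is always adapted to the Brownian filtration.

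The remaining sections are arranged as follows. Section 2 formulates the game. Section 3 solves the bilevel problem, and Section 4 solves the consistency condition system. Section 5 examines the structural conditions. Section 6 concerns the mean field game, and Section 7 the swarm robots.

\section{Problem Formulation}

\subsection{Notation}

We write $x\cdot y$ for the inner product, $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\jp{\varphi}=(1+|\varphi|^2)^{1/2}$. Filtrations satisfy the usual conditions, and $\E_t$ is the conditional expectation at time $t$. Controls are progressively measurable and have finite norm $\|u\|=(\E\int_0^T|u|^2dt)^{1/2}$. They are identified when they agree almost everywhere. A backward equation $-dp=\Phi\,dt-dM$, $p(T)=h$ means that $p$ is square integrable and $p(t)=\E_t[h+\int_t^T\Phi\,ds]$. The letter $C$ denotes constants depending only on the data, including $N$ and $T$.

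\subsection{$1+N$-type leader-follower game with matched noise}

We collect the states of all players in $X\in\R^d$ and their Brownian motions in $W\in\R^r$, $r\ge1$. The leader's control $u_0$ takes values in $U_0\subset\R^{m_0}$, and the control $u_i$ of the $i^{th}$ follower takes values in $\R^m$. Put $u=(u_0,\dots,u_N)$ and $Bu=\sum_{j=0}^NB_ju_j$. The state equation is
\begin{equation}\label{state}
dX=b(t,X)\,dt+\sigma\,\big(Bu\,dt+dW\big),\qquad X(0)=\xi,
\end{equation}
where $\sigma$ and $B_j$ are constant matrices and $\xi$ has a given law $\nu$ with finite second moment. The matrix $\sigma$ may be degenerate. If it has full row rank, every constant control matrix can be written as $\sigma B_j$. The cost functionals are
\begin{align}
J_0&=\E\Big\{\int_0^Tg_0(t,X,u_0)\,dt+G_0(X(T))\Big\},\\
J_i&=\E\Big\{\int_0^T\Big[g_i(t,X,u_0)+\frac12|u_i|^2\Big]dt+G_i(X(T))\Big\},\qquad 1\le i\le N,\label{Ji}
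\end{align}
where $g_i(t,x,u_0)=g_i^0(t,x)+g_i^1(t,x)\cdot u_0$ for $i\ge1$. Interaction through the state-average $x^{(N)}$ is a special case.

\medskip
\noindent{\bf (H2.1)}\ {\it (i) $U_0$ is nonempty, compact and convex.\\
(ii) The functions $b,g_0,G_0,g_i^0,g_i^1,G_i$ are Borel measurable and continuously differentiable in $x$. Their derivatives in $x$, and their values at $x=0$, are bounded.\\
(iii) For some $\lambda>0$, the function $g_0-\frac\lambda2|u_0|^2$ is continuous and convex in $u_0$.}

\begin{mydef}\label{def}
A {\rm profile} consists of a filtered probability space $(\Omega,\mathcal F,\FF,\PP)$, an $\mathcal F_0$-measurable $\xi$ with law $\nu$, an $\FF$-Brownian motion $W$, and controls $u_0,\dots,u_N$.

(i) It is {\rm $\varepsilon$-admissible} if no follower can lower his cost by more than $\varepsilon$ by using another $\FF$-progressive control, the other control processes being kept fixed. It is {\rm admissible} if this holds with $\varepsilon=0$.

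(ii) The {\rm value} $V$ is the infimum of $J_0$ over all admissible profiles, with $\inf\emptyset=+\infty$. An admissible profile attaining $V$ is a {\rm Stackelberg equilibrium}.

(iii) A profile is {\rm strong} if $\FF$ is the augmented filtration of $(\xi,W)$. It is {\rm pure} if $\mathcal F_0=\sigma(\xi)$ up to null sets and every $\FF$-martingale has the form $M(0)+\int Z\,dW$.
\end{mydef}

Strong profiles are the centralized AOL strategies of \cite{HH}, and they are pure. A general profile may contain public lotteries, so an equilibrium is optimal also in comparison with those.

\subsection{Two preliminary lemmas}

In any profile, define the adjoint process of the $i^{th}$ follower by
\[
-dp_i=\big[b_x(t,X)^\top p_i+\nabla_xg_i(t,X,u_0)\big]dt-dM_i,\qquad p_i(T)=\nabla G_i(X(T)).
\]
Gronwall's inequality gives $|p_i|\le C$. We fix $R$ such that $|B_i^\top\sigma^\top p_i|\le R$ for all $i$ and all profiles.

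\begin{mylem}\label{lem:fol}
Let (H2.1) hold, and fix all controls except $u_i$, where $i\ge1$.

(i) If $u_i$ is optimal, then $u_i=-B_i^\top\sigma^\top p_i$.

(ii) If $u_i$ is $\varepsilon$-optimal, its pointwise projection $u_i^R$ onto the ball of radius $R$ satisfies $\|u_i-u_i^R\|\le2\sqrt\varepsilon$ and is $(\varepsilon+C\sqrt\varepsilon)$-optimal. In particular, the restriction $|u_i|\le R$ does not change the follower's infimum.
\end{mylem}

\begin{proof}
The functional $J_i-\frac12\|u_i\|^2$ is Lipschitz in all the controls. Thus $J_i$ is continuous and bounded below in $u_i$. By the usual duality with the variational equation, its G\^ateaux gradient is $u_i+B_i^\top\sigma^\top p_i$. This proves (i).

Ekeland's principle \cite{E} gives a control within $\sqrt\varepsilon$ of $u_i$ at which the gradient has norm at most $\sqrt\varepsilon$. Hence $u_i$ is within $2\sqrt\varepsilon$ of a control bounded by $R$. The projection is the nearest such control, and it does not increase $|u_i|$. This proves (ii).
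\end{proof}

Write $p=(p_1,\dots,p_N)$ and
\[
\Gamma p=-\sum_{i=1}^NB_iB_i^\top\sigma^\top p_i,\quad Ap=(b_x^\top p_i)_i,\quad f=(\nabla_xg_i)_i,\quad h=(\nabla G_i)_i .
\]
By Lemma \ref{lem:fol}, every admissible profile solves the {\it followers' system}
\begin{equation}\label{FS}
\left\{\begin{aligned}
dX&=\big[b(t,X)+\sigma(B_0u_0+\Gamma p)\big]dt+\sigma\,dW,&&X(0)=\xi,\\
-dp&=\big[A(t,X)p+f(t,X,u_0)\big]dt-dM,&&p(T)=h(X(T)).
\end{aligned}\right.
\end{equation}

\begin{mylem}\label{lem:bmo}
Let $d\eta=\beta\,dt+Z\,dW$, where $W$ is a Brownian motion of any dimension, $|\eta|\le c$ and $|\beta|\le c(1+|Z|)$. Then $\E_\tau\int_\tau^T|Z|^2ds\le c'$ for every stopping time $\tau$, where $c'$ depends only on $c,T$. For every $a>0$, $\E\exp(a\int_0^T|Z|\,ds)$ is bounded in terms of $a,c,T$.
\end{mylem}

\begin{proof}
Apply It\^o's formula to $|\eta|^2$, localize, and use $2|\eta\cdot\beta|\le2c^2+2c^4+\frac12|Z|^2$. This gives the first bound. The energy inequalities \cite{K} then give $\E(\int_0^T|Z|^2ds)^k\le k!\,c'^k$, so $\E\exp(\frac1{2c'}\int_0^T|Z|^2ds)\le2$. Finally, $a|Z|\le\frac1{2c'}|Z|^2+\frac12a^2c'$.
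\end{proof}

\section{Centralized optimal equilibrium}

\subsection{A convex formulation of the leader's problem}

In any profile we call $S=W+\int_0^\cdot Bu\,dt$ the {\it total input}. The state is the pathwise solution $X=\mathcal X(\xi,S)$ of
\[
X(t)=\xi+\int_0^tb(s,X)\,ds+\sigma S(t).
\]
Let $\Omega^\circ=\R^d\times C([0,T];\R^r)$, with coordinates again denoted by $(\xi,S)$. Let $\Q$ be the product of $\nu$ and Wiener measure, and let $\FF^\circ$ be the augmented filtration. Put
\[
U=U_0\times\{a\in\R^m:|a|\le R\}^N,
\]
and let $\mathcal V$ be the set of $U$-valued $\FF^\circ$-progressive processes. For $v\in\mathcal V$ define
\[
d\rho^v=\rho^v\,Bv\cdot dS,\quad\rho^v(0)=1,\qquad d\PP^v=\rho^v(T)\,d\Q,\qquad W^v=S-\int_0^\cdot Bv\,dt .
\]
By Girsanov's theorem, which preserves the martingale representation property, these objects form a pure profile. We identify this profile with $v$, and write $\E^v$ for its expectation.

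Let $1\le i\le N$ and let $\delta$ be a bounded $\FF^\circ$-progressive process in $\R^m$. If follower $i$ adds $\delta$ to his control, the state becomes
\[
X^{i,\delta}=\mathcal X\Big(\xi,\,S+\int_0^\cdot B_i\delta\,dt\Big),\qquad |X^{i,\delta}-X|\le C\sup|\delta| .
\]
The main point is that neither $X$ nor $X^{i,\delta}$ depends on $v$. The change in the follower's cost is
\begin{equation}\label{D}
\begin{aligned}
D_{i,\delta}(v)=\E^v\Big\{&\int_0^T\Big[g_i(t,X^{i,\delta},v_0)-g_i(t,X,v_0)+v_i\cdot\delta+\frac12|\delta|^2\Big]dt\\
&+G_i(X^{i,\delta}(T))-G_i(X(T))\Big\}.
\end{aligned}
\end{equation}
Bounded deviations are dense in $L^2$. Hence $v$ is admissible if and only if $D_{i,\delta}(v)\ge0$ for all $(i,\delta)$.

\begin{mylem}\label{lem:convex}
Let (H2.1) hold. The map $v\mapsto\eta=\rho^vv$ is a bijection from $\mathcal V$ onto a convex, weakly compact set $\mathcal K\subset L^2(dt\otimes\Q)$. As a function of $\eta$, each $D_{i,\delta}$ is affine and continuous, and $J_0$ is convex and weakly lower semicontinuous. The midpoint inequality for $J_0$ at $\rho^vv$ and $\rho^{v'}v'$ is strict unless $v_0=v_0'$.
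\end{mylem}

\begin{proof}
For a progressive $\eta\in L^2$ put $\rho[\eta]=1+\int_0^\cdot B\eta\cdot dS$. Both $\rho[\eta]$ and $\rho[\eta](T)$ are continuous affine functions of $\eta$ in $L^2$. Let $\mathcal K$ consist of those $\eta$ for which $(\rho[\eta],\eta)$ belongs almost everywhere to the closed convex cone $\{(s,sa):s\ge0,\ a\in U\}$. This set is closed and convex, and it contains every $\rho^vv$.

Conversely, if $\eta\in\mathcal K$, then $\eta=\rho[\eta]v$ for some $v\in\mathcal V$. Thus $\rho[\eta]$ solves the equation for $\rho^v$, so $\rho[\eta]=\rho^v>0$ and $v=\eta/\rho[\eta]$. Since $\E^\Q|\rho^v(t)|^2\le C$, the set $\mathcal K$ is bounded, and hence weakly compact.

The integrand in \eqref{D} has the form $c+c'\cdot v$, with bounded adapted $c,c'$ independent of $v$. It contributes $\E^\Q\int_0^T(c\,\rho[\eta]+c'\cdot\eta)\,dt$. The terminal term is the expectation of a bounded variable times $\rho[\eta](T)$. This proves the claim on $D_{i,\delta}$.

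With $\rho=\rho[\eta]$,
\[
J_0=\E^\Q\Big\{\int_0^T\rho\,g_0\Big(t,X,\frac{\eta_0}{\rho}\Big)dt+\rho(T)G_0(X(T))\Big\}.
\]
The midpoint of $\rho^vv$ and $\rho^{v'}v'$ corresponds to the control $\theta v+(1-\theta)v'$, where $\theta=\rho^v/(\rho^v+\rho^{v'})\in(0,1)$. Convexity and strictness therefore follow from (H2.1)(iii). We have $|g_0|+|G_0|\le C(1+|x|)$ and $\sup_t|X(t)|\in L^2(\Q)$. Fatou's lemma, applied to $\rho\,[g_0+C(1+|X|)]$, shows that $J_0$ is strongly lower semicontinuous. Being convex, it is also weakly lower semicontinuous.
\end{proof}

\begin{mylem}\label{lem:proj}
Let (H2.1) hold, and consider a profile with $u\in U$. Choose $v\in\mathcal V$ such that $v(t,\xi,S)=\E[u(t)\,|\,\xi,\,S(s),\,s\le t]$ almost everywhere. Then $(\xi,S)$ has law $\PP^v$, and
\begin{equation}\label{jensen}
J_0\ge J_0(v)+\frac\lambda2\,\|u_0-v_0(\cdot,\xi,S)\|^2 .
\end{equation}
If the profile is $\varepsilon$-admissible, then $D_{i,\delta}(v)\ge-\varepsilon$ for all $(i,\delta)$.
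\end{mylem}

\begin{proof}
Such a $v$ is obtained by conditioning $u$ on the predictable $\sigma$-field of $(\xi,S)$. In the filtration of $(\xi,S)$, the process $S-\int Bv\,dt$ is a continuous martingale with the same quadratic variation as $W$. It is therefore a Brownian motion. Since $Bv$ is bounded, Girsanov's theorem identifies the law of $(\xi,S)$ as $\PP^v$. The state is adapted to $(\xi,S)$, so \eqref{jensen} is the conditional Jensen inequality.

In the given profile, follower $i$ may add $\delta(\cdot,\xi,S)$ to $u_i$, and the state then becomes $X^{i,\delta}(\xi,S)$. The change in his running cost is affine in $u(t)$, with coefficients adapted to $(\xi,S)$. Hence the change in $J_i$ equals $D_{i,\delta}(v)$.
\end{proof}

\subsection{Existence and uniqueness of the Stackelberg equilibrium}

Strict convexity determines only the leader's control, as a functional of the total input. The next lemma shows that this functional determines the followers' controls.

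\begin{mylem}\label{lem:resp}
Let (H2.1) hold and let $v\in\mathcal V$ be admissible. If an admissible profile satisfies $u_0=v_0(\cdot,\xi,S)$, then it satisfies $u=v(\cdot,\xi,S)$.
\end{mylem}

\begin{proof}
Let $p^v$ be the adjoint process of $v$. By martingale representation,
\[
dp^v=-\big[Ap^v+f(t,X,v_0)+Z\,Bv\big]dt+Z\,dS\qquad\text{on }\Omega^\circ .
\]
On the space of the given profile, an equivalent measure makes $S$ an $\FF$-Brownian motion and gives $(\xi,S)$ the law $\Q$. Hence this identity remains valid after composition with $(\xi,S)$. Put $\tilde p=p^v(\xi,S)$ and $e=\tilde p-p$, where $p$ is the adjoint process of the profile. Lemma \ref{lem:fol} gives $B(v-u)=\Gamma e$, and so
\[
d\tilde p=-\big[A\tilde p+f(t,X,u_0)+Z\,\Gamma e\big]dt+Z\,dW .
\]
Both $\tilde p$ and $e$ are bounded, so Lemma \ref{lem:bmo} yields $\E_t\int_t^T|Z|^2ds\le C$. Subtracting the equation for $p$, we get
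\[
|e(t)|\le C\,\E_t\int_t^T(1+|Z|)\,|e|\,ds .
\]
Let $\bar e(t)=\sup_{s\ge t}\|e(s)\|_{L^\infty}$. The Cauchy--Schwarz inequality gives $\bar e(t)^2\le C\int_t^T\bar e(s)^2ds$. Thus $e=0$, and $u_i=v_i(\cdot,\xi,S)$ for every $i$.
\end{proof}

We say that the followers play a {\it potential game} if there are $g,G$, of the same type as $g_i,G_i$, such that changing any single $u_i$, $i\ge1$, changes $J_i$ and
\[
\Pi=\E\Big\{\int_0^T\Big[g(t,X,u_0)+\frac12\sum_{j=1}^N|u_j|^2\Big]dt+G(X(T))\Big\}
\]
by the same amount. This is always the case for $N=1$.

\begin{mythm}\label{thm:main}
Let (H2.1) hold, and suppose that at least one admissible profile exists. Then there is a pure Stackelberg equilibrium $v^*\in\mathcal V$. Every Stackelberg equilibrium satisfies
\[
u(t)=v^*(t,\xi,S)\qquad\text{a.e.},
\]
and all Stackelberg equilibria give $(\xi,W,X,u)$ the same law. An admissible profile exists whenever the followers play a potential game.
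\end{mythm}

\begin{proof}
By Lemma \ref{lem:fol}, admissible profiles are $U$-valued. By Lemma \ref{lem:proj}, $V$ is the infimum of $J_0$ over the nonempty set
\[
\{\eta\in\mathcal K:\ D_{i,\delta}\ge0\text{ for all }(i,\delta)\}.
\]
By Lemma \ref{lem:convex}, this set is convex and weakly compact, a minimizer $v^*$ exists, and all minimizers have the same component $v_0^*$.

Take any equilibrium and let $v$ be its projection from Lemma \ref{lem:proj}. By \eqref{jensen}, $v$ is a minimizer and $u_0=v_0(\cdot,\xi,S)=v_0^*(\cdot,\xi,S)$. Lemma \ref{lem:resp} gives $u=v^*(\cdot,\xi,S)$. Hence $(\xi,S)$ has law $\PP^{v^*}$, and $W,X,u$ are fixed functionals of it.

In a potential game, fix a constant $a_0\in U_0$. The proof of Lemma \ref{lem:convex} applies to $\Pi$, which therefore has a minimizer $v$ among the elements of $\mathcal V$ with $v_0=a_0$. By Lemma \ref{lem:proj} and Jensen's inequality, $v$ minimizes $\Pi$ among all $U$-valued profiles with $u_0=a_0$. A unilateral deviation to a control bounded by $R$ produces such a profile, so it is not profitable. By Lemma \ref{lem:fol}(ii), no deviation is profitable.
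\end{proof}

\subsection{The global maximum principle for the leader}

A {\it multiplier} $\mu$ is a nonnegative function with finite support on the set of pairs $(i,\delta)$. Put $D_\mu=\sum\mu(i,\delta)D_{i,\delta}$. Collecting the running and terminal terms in \eqref{D}, we write
\[
J_0(v)-D_\mu(v)=\E^v\Big\{\int_0^Tg^\mu(t,v(t))\,dt+G^\mu\Big\}.
\]
Here $g^\mu(t,a)-g_0(t,X(t),a_0)$ is affine in $a\in U$ with bounded adapted coefficients, and $G^\mu-G_0(X(T))$ is bounded. Under $\Q$, the scalar Lipschitz BSDE
\[
-d\mathcal Y=\min_{a\in U}H^\mu(t,a)\,dt-\mathcal Z\cdot dS,\qquad\mathcal Y(T)=G^\mu,\qquad H^\mu(t,a):=g^\mu(t,a)+\mathcal Z(t)\cdot Ba,
\]
has a unique square integrable solution. Put $V^\mu=\E^\Q\mathcal Y(0)$. Let $v_0^\mu(t)$ be the $U_0$-component of the minimizers of $H^\mu(t,\cdot)$, which is unique.

\begin{mythm}\label{thm:dual}
Let (H2.1) hold and let $V<\infty$. Then $V=\sup_\mu V^\mu$. An admissible $v\in\mathcal V$ is the Stackelberg equilibrium if and only if there are multipliers $\mu_n$ such that
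\[
D_{\mu_n}(v)\to0,\qquad\E^v\int_0^T\Big[H^{\mu_n}(t,v(t))-\min_{a\in U}H^{\mu_n}(t,a)\Big]dt\to0 .
\]
Moreover, $\frac\lambda2\,\E^{v^*}\!\int_0^T|v_0^*-v_0^\mu|^2dt\le V-V^\mu$ for every multiplier $\mu$.
\end{mythm}

\begin{proof}
Since $\rho^v(T)\in L^2(\Q)$, the process $\int\mathcal Z\cdot dW^v$ is a $\PP^v$-martingale. Taking expectations in the BSDE gives, for every $v\in\mathcal V$,
\begin{equation}\label{gap}
J_0(v)-V^\mu=D_\mu(v)+\E^v\int_0^T\Big[H^\mu(t,v(t))-\min_{a\in U}H^\mu(t,a)\Big]dt .
\end{equation}
A measurable selection of minimizers shows that $V^\mu=\min_{\mathcal K}(J_0-D_\mu)$.

We use Fan's minimax theorem \cite{F}: $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous on a compact convex set in its first variable, and concave on a convex set in its second. By Lemma \ref{lem:convex} it applies to $J_0-D_\mu$. The supremum over $\mu$ equals $J_0(v)$ if $v$ is admissible and $+\infty$ otherwise. Hence $V=\sup_\mu V^\mu$.

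For admissible $v$, both terms on the right of \eqref{gap} are nonnegative. This proves the characterization. The last estimate follows from \eqref{gap} and the strong convexity of $H^\mu$ in $a_0$.
\end{proof}

\subsection{The approximate Stackelberg equilibrium under AOL information}

Let $V_\varepsilon$ be the infimum of $J_0$ over the strong $\varepsilon$-admissible profiles.

\begin{mythm}\label{thm:aol}
Let (H2.1) hold. Then $\lim_{\varepsilon\downarrow0}V_\varepsilon=V$.
\end{mythm}

\begin{proof}
The limit exists by monotonicity. Take an $\varepsilon$-admissible profile with $\varepsilon\le1$, and project all the followers' controls onto the ball of radius $R$. By Lemma \ref{lem:fol}(ii) and the Lipschitz property in its proof, the new profile is $C\sqrt\varepsilon$-admissible, and $J_0$ changes by at most $C\sqrt\varepsilon$. Lemma \ref{lem:proj} gives an element of $\mathcal K$ with no larger cost and with all $D_{i,\delta}\ge-C\sqrt\varepsilon$. A weak limit point as $\varepsilon\to0$ is admissible. Lower semicontinuity gives $\lim V_\varepsilon\ge V$.

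Now let $V<\infty$. On each dyadic interval of order $n$, let $v^n$ be the average of $v^*$ over the preceding interval, and let it be a fixed point of $U$ on the first. One recovers $S$ from $(\xi,W^{v^n})$ interval by interval, so $v^n$ is a strong profile. We have $v^n\to v^*$ in measure, and the densities are bounded in $L^4(\Q)$. Thus $\rho^{v^n}v^n\to\rho^{v^*}v^*$ in $L^2$ and $J_0(v^n)\to V$.

The coefficients in \eqref{D} are bounded uniformly over $|\delta|\le2R$. Hence $D_{i,\delta}(v^n)\ge-\varepsilon_n$ for all such $\delta$, with $\varepsilon_n\to0$. By Lemma \ref{lem:fol}(ii), $v^n$ is $\varepsilon_n$-admissible. Therefore $V_\varepsilon\le V$ for every $\varepsilon>0$.
\end{proof}

\section{Well-posedness of the consistency condition system}

\subsection{The closed consistency condition system}

In this section \eqref{FS} is a system with $p\in\R^n$, an arbitrary constant matrix $\Gamma$, and coefficients that need not come from the game of Section 2.

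\medskip
\noindent{\bf (H4.1)}\ {\it (i) $U_0,b,g_0,G_0$ are as in (H2.1). The functions $b,G_0$ are $C^2$ in $x$, and $g_0$ is $C^2$ in $(x,u_0)$, with bounded first and second derivatives.\\
(ii) $f=f^0(t,x)+f^1(t,x)u_0$. The functions $A,f^0,f^1,h$ are Borel measurable, bounded, and $C^2$ in $x$ with bounded first and second derivatives.}

\medskip
For the game, (ii) holds if $b,g_i^0,g_i^1,G_i$ have bounded continuous $x$-derivatives of orders one to three. The leader's Hamiltonian function is
\[
H_0=K\cdot\big[b+\sigma(B_0u_0+\Gamma p)\big]+\varphi\cdot\big[Ap+f\big]+g_0 .
\]
Our $\varphi$ has the opposite sign to that of \cite{HH}. For $\kappa\in\R^r$ define
\[
\ell(t,x,\varphi,\kappa)=\min_{a\in U_0}\big\{\kappa\cdot B_0a+\varphi\cdot f(t,x,a)+g_0(t,x,a)\big\},
\]
and let $\alpha_0(t,x,\varphi,\kappa)$ be the minimizer. The closed consistency condition system consists of \eqref{FS} and
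\begin{equation}\label{CC}
\left\{\begin{aligned}
d\varphi&=\big[\Gamma^\top\sigma^\top K+A(t,X)^\top\varphi\big]dt,\qquad\varphi(0)=0,\\
-dK&=\nabla_xH_0\,dt-dM',\qquad K(T)=\nabla G_0(X(T))+h_x(X(T))^\top\varphi(T),\\
u_0&=\alpha_0(t,X,\varphi,\sigma^\top K).
\end{aligned}\right.
\end{equation}
A solution is called {\it bounded} if $\varphi$ is bounded. Then $p$ and $K$ are bounded too, since they solve linear backward equations with bounded data.

By strong convexity, $\alpha_0$ is Lipschitz in $(x,\varphi,\kappa)$ when $\varphi$ stays in a bounded set. The envelope theorem gives
\[
\ell_\kappa=B_0\alpha_0,\qquad\ell_\varphi=f(t,x,\alpha_0),\qquad\ell_x=f_x(t,x,\alpha_0)^\top\varphi+\nabla_xg_0(t,x,\alpha_0).
\]
Consequently
\begin{equation}\label{ell}
|\ell_\kappa|+|\ell_\varphi|\le C,\qquad|\ell_x|\le C\jp\varphi,
\end{equation}
and these derivatives are Lipschitz for bounded $\varphi$. Put $y=(x,\varphi)$, $P=(K,p)$, $\Sigma=\binom{\sigma}{0}$ and
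\begin{equation}\label{H}
\begin{aligned}
H(t,y,P)&=K\cdot b(t,x)+\ell(t,x,\varphi,\sigma^\top K)+p\cdot\big[\Gamma^\top\sigma^\top K+A(t,x)^\top\varphi\big],\\
\Psi(y)&=G_0(x)+\varphi\cdot h(x).
\end{aligned}
\end{equation}
With $Y=(X,\varphi)$, the system \eqref{FS}, \eqref{CC} becomes
\begin{equation}\label{HS}
\left\{\begin{aligned}
dY&=H_P(t,Y,P)\,dt+\Sigma\,dW,&&Y(0)=(\xi,0),\\
-dP&=H_y(t,Y,P)\,dt-dM,&&P(T)=\nabla\Psi(Y(T)).
\end{aligned}\right.
\end{equation}

\subsection{Some estimates for a degenerate Hamilton--Jacobi equation}

Fix a smooth compactly supported $\chi_1:\R^n\to\R^n$ which is the identity on the unit ball and satisfies $|\chi_1(\varphi)|\le|\varphi|$. For $L\ge1$ let $\chi(\varphi)=L\chi_1(\varphi/L)$. Let $H^L,\Psi^L$ be given by \eqref{H} with $\varphi$ replaced by $\chi(\varphi)$.

For $0<\varepsilon\le1$, we define $H^{L,\varepsilon},\Psi^{L,\varepsilon}$ in the same way after mollifying $b,A,\ell,G_0,h$ at scale $\varepsilon$ in all their variables. For this purpose the data are extended constantly in time outside $[0,T]$. The bounds above are preserved. For almost every $t$, the functions and their first derivatives in $(y,P)$ converge locally uniformly as $\varepsilon\to0$. Below, $C$ is independent of $L$ and $\varepsilon$, while $C_L$ is independent of $\varepsilon$.

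\begin{mylem}\label{lem:pde}
Let (H4.1) hold. The equation
\begin{equation}\label{pde}
\partial_tF+\frac12{\rm tr}\big(\Sigma\Sigma^\top\nabla^2F\big)+\frac{\varepsilon^2}2\Delta F+H^{L,\varepsilon}(t,y,\nabla F)=0,\qquad F(T)=\Psi^{L,\varepsilon},
\end{equation}
has a classical solution on $[0,T]\times\R^{d+n}$ whose spatial derivatives of every positive order are bounded. It satisfies
\[
|F_\varphi|\le C,\qquad|F_x|\le C\jp\varphi,\qquad|\nabla F|+|\nabla^2F|\le C_L .
\]
\end{mylem}

\begin{proof}
We drop the superscripts, and all data are understood to be mollified.

{\it Step 1: local existence.} Let
\[
\mathcal L=\tfrac12{\rm tr}(\Sigma\Sigma^\top\nabla^2)+\tfrac{\varepsilon^2}2\Delta+b\cdot\nabla_x .
\]
Let $F^0(t,x)$ be the Feynman--Kac solution of $\partial_tF^0+\mathcal LF^0+\ell(t,x,0,0)=0$, $F^0(T)=G_0$. Its spatial derivatives of every positive order are bounded, and $|\nabla F^0|\le C$. For $\bar F=F-F^0$, equation \eqref{pde} reads
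\begin{equation}\label{pdebar}
\partial_t\bar F+\mathcal L\bar F+\mathcal N(t,y,\nabla\bar F+\nabla F^0)=0,\qquad\bar F(T)=\chi(\varphi)\cdot h(x),
\end{equation}
where $\mathcal N=H-K\cdot b-\ell(t,x,0,0)$. By \eqref{ell},
\begin{equation}\label{Nb}
|\mathcal N|\le C(1+|p|)\big(|\sigma^\top K|+|\chi(\varphi)|\big).
\end{equation}
For bounded $P$, the function $\mathcal N$ and all its derivatives in $(y,P)$ are bounded.

The diffusion matrix of $\mathcal L$ is constant and nondegenerate. By the Bismut--Elworthy--Li formula \cite{EL}, its evolution operator over $[t,s]$ maps $C_b^k$ into $C_b^{k+1}$ with norm at most $C_{k,\varepsilon}(s-t)^{-1/2}$. Picard iteration in Duhamel's formula therefore gives a local solution of \eqref{pdebar} in each $C_b^{k+1}$. While $\nabla F$ remains bounded, the chain rule and interpolation bound the $C^k$ norm of the nonlinear term by a constant times $1+\|\bar F\|_{C^{k+1}}$. The singular Gronwall inequality then prevents blow-up of these norms. It is thus enough to bound $\nabla F$.

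{\it Step 2: gradient bounds.} From now on $P=(K,p)=\nabla F$. Let
\[
\mathcal G=\partial_t+\tfrac12{\rm tr}(\Sigma\Sigma^\top\nabla^2)+\tfrac{\varepsilon^2}2\Delta+H_P(t,y,\nabla F)\cdot\nabla .
\]
Fix $(t,y)$ and consider the corresponding diffusion
\begin{equation}\label{char}
dY=H_P(s,Y,\nabla F(s,Y))\,ds+\Sigma\,dW+\varepsilon\,d\widetilde W,\qquad Y(t)=y,
\end{equation}
where $\widetilde W$ is an independent Brownian motion. Differentiating \eqref{pde} gives $\mathcal GP=-H_y$. Since $|H_\varphi|\le C(1+|p|)$ and $|\Psi_\varphi|\le C$, Gronwall's inequality yields $|p|\le C$. It follows that $|H_x|\le C(1+|K|+|\chi(\varphi)|)$. Also $|\Psi_x|\le C(1+|\chi(\varphi)|)$, and hence
\begin{equation}\label{Kb}
|K(t,y)|\le C\Big(1+\E\sup_{t\le s\le T}|\chi(\varphi(s))|\Big)\le C_L .
\end{equation}
In particular, the solution exists on $[0,T]$.

{\it Step 3: a bound independent of $L$.} By \eqref{Nb},
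\[
|\mathcal N|\le C\big(\jp\varphi+|\sigma^\top\bar F_x|\big).
\]
Evaluate $\bar F$ along the diffusion generated by $\mathcal L$, whose $\varphi$-component is a scaled Brownian motion. By \eqref{pdebar} we obtain a BSDE whose $dW$-integrand is $\sigma^\top\bar F_x$ and whose terminal value is at most $C\jp\varphi$ in absolute value. The standard $L^2$ estimate gives $|\bar F(t,y)|\le C\jp\varphi$.

Thus $\eta=\bar F/\jp\varphi$ is bounded. Put $Z=\sigma^\top\eta_x$. We have
\[
|H_p|\le C\jp\varphi(1+|Z|),\qquad
\mathcal G\bar F=-\mathcal N+(\ell_\kappa+\Gamma p)\cdot\sigma^\top\bar F_x+H_p\cdot p .
\]
Therefore $|\mathcal G\bar F|\le C\jp\varphi(1+|Z|)$ and $|\mathcal G\jp\varphi^{-1}|\le C\jp\varphi^{-1}(1+|Z|)$. The cross term in the product rule is $\varepsilon^2p\cdot\nabla_\varphi\jp\varphi^{-1}$, which is bounded. So $|\mathcal G\eta|\le C(1+|Z|)$.

Along \eqref{char}, $Z$ is the $dW$-integrand of $\eta$. Lemma \ref{lem:bmo} bounds every exponential moment of $\int_t^T|Z|\,ds$, independently of $L,\varepsilon,t,y$. The process $\log\jp{\varphi(s)}$ has drift at most $C(1+|Z|)$ and diffusion coefficient bounded by $1$. By the Cauchy--Schwarz inequality, $\E\sup_s\jp{\varphi(s)}\le C\jp\varphi$. Inserting this in \eqref{Kb} gives $|F_x|\le C\jp\varphi$.

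{\it Step 4: the Hessian.} Let $\Xi=\nabla^2F$. Along \eqref{char}, the process $P$ and its drift are bounded by $C_L$, and its $dW$-integrand is $\Xi\Sigma$. By Lemma \ref{lem:bmo},
\begin{equation}\label{energy}
\E\int_t^T|\Xi\Sigma|^2\,ds\le C_L .
\end{equation}
Differentiating \eqref{pde} twice gives
\begin{equation}\label{ric}
-\mathcal G\Xi=H_{yy}+H_{yP}\,\Xi+\Xi\,H_{Py}+\Xi\,H_{PP}\,\Xi,
\end{equation}
where $|H_{yy}|+|H_{yP}|\le C_L$. By \eqref{H},
\[
H_{PP}=\begin{pmatrix}\sigma\ell_{\kappa\kappa}\sigma^\top&\sigma\Gamma\\ \Gamma^\top\sigma^\top&0\end{pmatrix}=\Sigma Q+Q^\top\Sigma^\top,\qquad Q=\Big(\tfrac12\ell_{\kappa\kappa}\sigma^\top,\ \Gamma\Big).
\]
Since $\Xi$ is symmetric, $\Sigma^\top\Xi=(\Xi\Sigma)^\top$. Hence
\[
|\Xi\,H_{PP}\,\Xi|\le C_L\,|\Xi\Sigma|\,|\Xi| .
\]
Each quadratic term in \eqref{ric} thus contains a factor controlled by \eqref{energy}.

Let $\bar\Xi(t)=\sup_{s\ge t}\sup_y|\Xi(s,y)|$, which is finite by Steps 1 and 2. It\^o's formula, \eqref{ric} and \eqref{energy} give
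\[
|\Xi(t,y)|\le C_L+C_L\,\E\int_t^T(1+|\Xi\Sigma|)\,\bar\Xi(s)\,ds\le C_L+C_L\Big(\int_t^T\bar\Xi(s)^2ds\Big)^{1/2}.
\]
Take the supremum, square, and apply Gronwall's inequality. This gives $\bar\Xi\le C_L$.
\end{proof}

\begin{mylem}\label{lem:ito}
Let (H4.1) hold and let $L\ge1$. There is a continuous function $F^L$, with bounded gradient $\nabla F^L$ that is Lipschitz in $y$ uniformly in $t$, such that $|F_x^L|\le C\jp\varphi$ and the following holds. On any filtered space let $dY=\beta\,dt+\Sigma\,dW$, with $Y(0)$ and $\beta$ square integrable, and put $\bar P=\nabla F^L(t,Y)$. Then
\begin{equation}\label{ito1}
\E\Psi^L(Y(T))-\E F^L(0,Y(0))=\E\int_0^T\big[\bar P\cdot\beta-H^L(t,Y,\bar P)\big]dt,
\end{equation}
\begin{equation}\label{ito2}
\Big|\bar P(t)-\E_t\Big[\nabla\Psi^L(Y(T))+\int_t^TH_y^L(s,Y,\bar P)\,ds\Big]\Big|\le C_L\,\E_t\int_t^T\big|\beta-H_P^L(s,Y,\bar P)\big|\,ds .
\end{equation}
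\end{mylem}

\begin{proof}
Let $F^\varepsilon$ be the solution from Lemma \ref{lem:pde}. Equation \eqref{pde} gives $|\partial_tF^\varepsilon|\le C_L(1+|x|)$. Along a sequence $\varepsilon\to0$, $F^\varepsilon$ converges locally uniformly to some $F^L$. By the Hessian bound, the gradients converge locally uniformly too, and the stated bounds pass to the limit.

Enlarge the space by an independent $\widetilde W$ and put $Y^\varepsilon=Y+\varepsilon\widetilde W$. By It\^o's formula and \eqref{pde}, the drifts of $F^\varepsilon(t,Y^\varepsilon)$ and $\nabla F^\varepsilon(t,Y^\varepsilon)$ are, respectively,
\[
\nabla F^\varepsilon\cdot\beta-H^{L,\varepsilon},\qquad-H_y^{L,\varepsilon}+\nabla^2F^\varepsilon\big(\beta-H_P^{L,\varepsilon}\big).
\]
The stochastic integrals have bounded integrands. Take conditional expectations in the original filtration, use $|\nabla^2F^\varepsilon|\le C_L$, and pass to the limit by dominated convergence.
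\end{proof}

\subsection{Well-posedness and the sufficient maximum principle}

\begin{mythm}\label{thm:fbsde}
Let (H4.1) hold and let $T>0$ be arbitrary. On any filtered space carrying $(\xi,W)$, the system \eqref{FS}, \eqref{CC} has exactly one bounded solution $(X^\dag,\varphi^\dag,K^\dag,p^\dag,u_0^\dag)$. It is adapted to the augmented filtration of $(\xi,W)$. The processes $K^\dag,p^\dag,u_0^\dag$ are functions of $(t,X^\dag(t),\varphi^\dag(t))$ that are Lipschitz in the last two variables.
\end{mythm}

\begin{proof}
The equation
\begin{equation}\label{sde}
dY=H_P^L\big(t,Y,\nabla F^L(t,Y)\big)dt+\Sigma\,dW,\qquad Y(0)=(\xi,0),
\end{equation}
has Lipschitz coefficients, and hence a unique strong solution. Its second component satisfies
\begin{equation}\label{ode}
\dot\varphi=\Gamma^\top\sigma^\top F_x^L(t,X,\varphi)+A(t,X)^\top\chi(\varphi),\qquad\varphi(0)=0 .
\end{equation}
The right side is at most $C\jp\varphi$ in norm. Along any path $X$, therefore, $|\varphi|\le L_0$ with $L_0\ge1$ independent of $L$. For $L>L_0$ the truncation is inactive. The right side of \eqref{ito2} vanishes for the solution of \eqref{sde}, so $(Y,\nabla F^L(t,Y))$ solves \eqref{HS}.

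Given two bounded solutions, choose $L$ larger than both bounds on $\varphi$. Let $(Y,P)$ be either solution and put $e=P-\nabla F^L(t,Y)$. The functions $H_y^L$ and $H_P^L$ are Lipschitz in $P$. Thus \eqref{HS} and \eqref{ito2} give $|e(t)|\le C_L\E_t\int_t^T|e|\,ds$, and so $e=0$. Both forward processes then solve \eqref{sde}, and the solutions coincide.
\end{proof}

\begin{mythm}\label{thm:suff}
Let (H4.1) hold.

(i) The triple $(u_0^\dag,X^\dag,p^\dag)$ minimizes $J_0$ over all solutions $(u_0,X,p)$ of \eqref{FS} on all filtered spaces. On each space it is the only minimizer.

(ii) Suppose that \eqref{FS} comes from a game satisfying (H2.1) in which each $J_i$, $i\ge1$, is convex in $u_i$. Then $u_0^\dag$ and $u_i^\dag=-B_i^\top\sigma^\top p_i^\dag$ form a strong Stackelberg equilibrium. Every Stackelberg equilibrium uses these controls.
\end{mythm}

The convexity in (ii) holds, for example, if $b$ is affine in $x$ and $g_i,G_i$ are convex in $x$ for $i\ge1$. No convexity in $x$ is required of the leader's cost.

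\begin{proof}
Fix $L>L_0$ and a solution $(u_0,X,p)$ of \eqref{FS}. Let $\varphi$ solve \eqref{ode} along this $X$, so that $|\varphi|\le L_0$. Put $Y=(X,\varphi)$, $(\bar K,\bar p)=\nabla F^L(t,Y)$ and $\kappa=\sigma^\top\bar K$. The product rule gives
\[
\E[\varphi(T)\cdot p(T)]=\E\int_0^T\big[\kappa\cdot\Gamma p-\varphi\cdot f(t,X,u_0)\big]dt .
\]
In \eqref{ito1} the terms $\bar K\cdot b$ and $\bar p\cdot\dot\varphi$ cancel, leaving
\[
\E\big[G_0(X(T))+\varphi(T)\cdot p(T)\big]-\E F^L(0,\xi,0)=\E\int_0^T\big[\kappa\cdot(B_0u_0+\Gamma p)-\ell(t,X,\varphi,\kappa)\big]dt .
\]
Combining these identities, we obtain
\begin{equation}\label{verif}
\begin{aligned}
J_0-\E F^L(0,\xi,0)&=\E\int_0^T\big[\kappa\cdot B_0u_0+\varphi\cdot f(t,X,u_0)+g_0(t,X,u_0)-\ell(t,X,\varphi,\kappa)\big]dt\\
&\ge\frac\lambda2\,\big\|u_0-\alpha_0(\cdot,X,\varphi,\kappa)\big\|^2 .
\end{aligned}
\end{equation}
The first integrand vanishes for the solution of Theorem \ref{thm:fbsde}, which is therefore a minimizer.

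For any minimizer, \eqref{verif} gives $u_0=\alpha_0(t,X,\varphi,\kappa)$. In \eqref{ito2} we then have $\beta-H_P^L=(\sigma\Gamma(p-\bar p),0)$ and $H_\varphi^L=A\bar p+f(t,X,u_0)$. Comparing its $p$-component with \eqref{FS} yields
\[
|p(t)-\bar p(t)|\le C_L\,\E_t\int_t^T|p-\bar p|\,ds .
\]
So $p=\bar p$, and $Y$ solves \eqref{sde}. This proves (i).

In (ii), the gradient of $J_i$ in $u_i$ vanishes at $u_i^\dag$. By convexity the profile is admissible. Every admissible profile solves \eqref{FS}, so the claim follows from (i).
\end{proof}

The convexity in (ii) cannot be dropped, even with nondegenerate noise. In particular, Theorem \ref{thm:main} cannot be obtained by controlling the FBSDE \eqref{FS}.

\begin{Example}\label{ex:foa}
Let $N=d=T=1$, $dX=u_1dt+dW$, $X(0)=0$, $U_0=[-6,6]$, $G_0=G_1=0$, and
\[
g_0=\tfrac12(u_0-6\sin x)^2,\qquad g_1=6\cos x+u_0x .
\]
Both (H2.1) and (H4.1) hold. The bounded solution of the consistency system is $X=W$, $u_0=6\sin W$, $p=K=\varphi=0$. It has $J_0=0$ and $u_1=0$. If the follower uses $u_1=1$ instead, his cost changes by
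\[
\frac12-6\int_0^1e^{-t/2}(1-\cos t)\,dt\le\frac12-6e^{-1/2}(1-\sin1)<0 .
\]
So this profile is not admissible. The Stackelberg equilibrium exists by Theorem \ref{thm:main}, and Theorem \ref{thm:suff}(i) shows that its cost is strictly positive.
\end{Example}

\section{Necessity of the conditions on the followers}

In the examples below, the leader would like to toss a public coin at time $1$ and reveal nothing about it earlier. A filtration with only continuous martingales can approximate this but cannot achieve it.

Let $T=3$. For a bounded control $u_0$ on a filtered space, put
\[
m(t)=\E_t\int_{t\vee2}^3u_0(s)\,ds .
\]
This process is a martingale on $[0,2]$. Fix a smooth function $\tau:\R\to[-1,1]$ equal to ${\rm sgn}\,z$ for $|z|\ge\frac12$, and define
\begin{equation}\label{gstar}
g_*(t,z,u_0)=\one_{[0,2)}(t)\tanh^2\!\big(z^2-((t-1)^+)^2\big)+\frac12\big(u_0-\one_{[2,3]}(t)\tau(z)\big)^2 .
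\end{equation}
For $|u_0|\le1$, this function and all its derivatives in $(z,u_0)$ are bounded.

\begin{mylem}\label{lem:fork}
For $u_0$ with values in $[-1,1]$, let $z(t)=\int_0^tm\,ds$ and $I(u_0)=\E\int_0^3g_*(t,z,u_0)\,dt$. If the filtration carries a Brownian motion, then $\inf I=0$. If all its martingales are continuous, then $I(u_0)>0$ for every $u_0$.
\end{mylem}

\begin{proof}
Let $0<\varepsilon\le\frac12$, let $\varsigma$ be the sign of a Brownian increment over $[1-\varepsilon,1]$, and take $u_0=\varsigma\one_{[2,3]}$. Then $|m|\le1$, $m=0$ on $[0,1-\varepsilon]$, $m=\varsigma$ on $[1,2]$, and $\varsigma m\ge0$ on $[2,3]$. Hence $|z-\varsigma(t-1)^+|\le\varepsilon$ on $[0,2]$ and $\tau(z)=\varsigma$ on $[2,3]$. Thus $I(u_0)\le C\varepsilon^2$.

If $I(u_0)=0$, then $|z(t)|=(t-1)^+$ on $[0,2]$ almost surely. So $m=0$ a.e. on $(0,1)$ and $|m|=1$ a.e. on $(1,2)$. The martingale $m$ cannot then be continuous.
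\end{proof}

Definition \ref{def} applies without change to the games in the next theorem.

\begin{mythm}\label{thm:sharp}
Let $N=1$, $T=3$ and $\xi=0$. Consider either of the following modifications of \eqref{state}--\eqref{Ji}.

(i) The state equation is $dX=\widetilde Bu_1\,dt+\sigma\,dW$, where the range of $\widetilde B$ is not contained in that of $\sigma$.

(ii) The state equation is the scalar equation $dX=u_1\,dt+dW$, and $\frac12u_1^2$ is replaced by $\Lambda(u_1)$. Here $\Lambda\in C^3(\R)$ is not a quadratic polynomial, and $\Lambda''$ lies between two positive constants.

In each case there are $U_0$ and costs satisfying (H2.1), smooth in $(x,u_0)$, with the following properties. The follower has a unique response to every $u_0$. The value $V$ is the infimum of $J_0$ over strong admissible profiles. No pure admissible profile attains $V$.
\end{mythm}

\begin{proof}
We take $G_0=G_1=0$ in both cases.

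(i) Choose $e$ with $\sigma^\top e=0$ and $|\widetilde B^\top e|=1$. Take $U_0=[-1,1]$, $g_0=g_*(t,e\cdot x,u_0)$ and $g_1=-\one_{[2,3]}(t)\,u_0\,e\cdot x$. By Fubini's theorem,
\[
J_1=\E\int_0^3\Big[\frac12|u_1|^2-m\,\widetilde B^\top e\cdot u_1\Big]dt .
\]
The unique response is $u_1=m\widetilde B^\top e$. Then $e\cdot X(t)=\int_0^tm\,ds$ and $J_0=I(u_0)$, so Lemma \ref{lem:fork} applies.

(ii) The function $\alpha=(\Lambda')^{-1}$ is $C^2$ and not affine. Choose an interval $U_0=[s_-,s_+]$ with $s_-<s_+$, and $k\in\R$, such that $a=k\alpha$ satisfies $a''>1$ on $U_0$. Let $c$ be the midpoint of $U_0$, and let $\gamma(t)=\frac\pi2\sin(\pi t)\one_{[0,2]}(t)$. Take
\[
g_1=-\one_{[2,3]}(t)\,u_0x,\qquad g_0=\tfrac12(u_0-c)^2-k\gamma'(t)x .
\]
Up to a term independent of $u_1$, $J_1=\E\int_0^3[\Lambda(u_1)-mu_1]\,dt$. The unique response is $u_1=\alpha(m)$. Integration by parts gives
\[
J_0=\E\int_0^2\gamma(t)\,a(m(t))\,dt+\frac12\,\E\int_0^3(u_0-c)^2dt .
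\]

Put $\bar u=\int_2^3u_0\,dt\in U_0$, so that $m(t)=\E_t\bar u$ for $t\le2$. The weight $\gamma$ is positive with integral $1$ on $(0,1)$, and negative with integral $-1$ on $(1,2)$. Let $\bar a$ be the affine function that agrees with $a$ at $s_\pm$. Jensen's inequality, followed by the strict concavity of $\frac12(s-c)^2-a(s)$, gives
\[
J_0\ge a(\E\bar u)+\E\Big[\frac12(\bar u-c)^2-a(\bar u)\Big]\ge(a-\bar a)(\E\bar u)+\frac12(s_+-c)^2 .
\]
The function $a-\bar a$ has a unique minimizer $s_*$ on $U_0$, and it is interior. Thus $J_0\ge V_*:=(a-\bar a)(s_*)+\frac12(s_+-c)^2$.

Equality requires $m(t)=s_*$ for a.e. $t\in(0,1)$ and $m(t)=\bar u\in\{s_-,s_+\}$ for a.e. $t\in(1,2)$. This is impossible for a continuous martingale. On the other hand, let $u_0=c$ before time $2$. Afterwards let it equal a function of $W(1)-W(1-\varepsilon)$ with values in $\{s_-,s_+\}$ and mean $s_*$. Then $J_0\le V_*+C\varepsilon$. Hence $V=V_*$.
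\end{proof}

\section{The leader's decentralized optimal control problem}

We now pass to the mean field limit, with the information structure of \cite{HH}. Let $\xi_0,\xi_1,W_0,W_1$ be independent, with $\xi_0,\xi_1$ square integrable, and let $\FF^j$ be generated by $(\xi_j,W_j)$. The leader's control is $\FF^0$-adapted, and the representative follower's control is $\FF^0\vee\FF^1$-adapted. A {\it response} to $u_0$ is a control $u_1$ that is optimal for the follower when $(x_0,z)$ is held fixed, and for which $z(t)=\E[x_1(t)\,|\,\FF_t^0]$. The leader minimizes her cost over pairs consisting of a control and a response.

\subsection{Existence and uniqueness with matched common noise}

Write $X=(x_0,z)$, and consider
\begin{equation}\label{mf}
\begin{aligned}
dx_0&=\big[b_0(t,X)+C_0u_0\big]dt+\sigma_0\,dW_0,&&x_0(0)=\xi_0,\\
dx_1&=\big[A_1x_1+b_1(t,X)+C_1u_0+C_2u_1\big]dt+\widetilde\sigma\,dW_1+\sigma_1\,dW_0,&&x_1(0)=\xi_1,
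\end{aligned}
\end{equation}
with constant matrices. The cost functionals are
\begin{align*}
\overline J_0&=\E\Big\{\int_0^Tg_0(t,X,u_0)\,dt+G_0(X(T))\Big\},\\
\overline J_1&=\E\Big\{\int_0^T\Big[\frac12|u_1|^2+\Theta(x_1-z)+x_1\cdot f(t,X,u_0)\Big]dt+x_1(T)\cdot h(X(T))\Big\}.
\end{align*}

\noindent{\bf (H6.1)}\ {\it (i) $U_0$, $b=(b_0,A_1z+b_1)$, $g_0,G_0,f,h$ satisfy (H4.1). The function $\Theta$ is convex and has a Lipschitz gradient.\\
(ii) With $\sigma=\binom{\sigma_0}{\sigma_1}$, there are matrices $B_0,B_1$ such that $\binom{C_0}{C_1}=\sigma B_0$ and $\binom{0}{C_2}=\sigma B_1$.}

\medskip
Part (ii) holds whenever $\sigma$ has full row rank. No monotonicity is imposed on $b_0,b_1,f,h$.

\begin{mythm}\label{thm:mfyes}
Let (H6.1) hold. For every $T>0$, the leader's decentralized problem has exactly one optimal pair $(u_0,u_1)$.
\end{mythm}

\begin{proof}
For fixed $(X,u_0)$ the follower's problem is convex. So $u_1$ is optimal if and only if $u_1=-C_2^\top p_1$, where
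\[
-dp_1=\big[A_1^\top p_1+\nabla\Theta(x_1-z)+f(t,X,u_0)\big]dt-dM,\qquad p_1(T)=h(X(T)).
\]
Let a hat denote conditional expectation given $\FF_t^0$, and a tilde the remainder. The condition splits into $\tilde u_1=-C_2^\top\tilde p_1$ and $\hat u_1=-C_2^\top\hat p_1$. When $z=\hat x_1$,
\[
d\tilde x_1=(A_1\tilde x_1+C_2\tilde u_1)\,dt+\widetilde\sigma\,dW_1,\qquad\tilde x_1(0)=\xi_1-\E\xi_1 .
\]

The terms $f$ and $h$ contribute an $\FF^0$-adapted process to $p_1$, and hence nothing to $\tilde p_1$. Thus the first condition is the Euler equation for minimizing
\[
\E\int_0^T\Big[\frac12|\tilde u_1|^2+\Theta(\tilde x_1)\Big]dt
\]
over the closed subspace of controls with zero conditional mean. This problem is strongly convex and does not involve $u_0$. Conditioning on $\FF_T^1$ preserves the subspace and does not increase the cost. So its unique minimizer is $\FF^1$-adapted. It follows that $\vartheta(t)=\E[\nabla\Theta(\tilde x_1(t))\,|\,\FF_t^0]$ is a fixed bounded deterministic function.

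The second condition now says that $(u_0,X,\hat p_1)$ solves \eqref{FS} in the filtration $\FF^0$, with
\[
W=W_0,\qquad\xi=(\xi_0,\E\xi_1),\qquad\Gamma=-B_1C_2^\top,\qquad A=A_1^\top,
\]
and with $f+\vartheta$ in place of $f$. Conversely, any solution $(u_0,X,p)$ of this system gives the response $u_1=\tilde u_1-C_2^\top p$, with state $x_1=z+\tilde x_1$. Theorem \ref{thm:suff}(i) completes the proof.
\end{proof}

\subsection{Nonexistence without common noise}

In \cite{HH} the Brownian motion $W_0$ does not drive the followers' states, so the limit state-average has no martingale part. Consider the scalar game with $T=3$, $U_0=[-1,1]$, zero initial states, zero terminal costs, and
\begin{equation}\label{cex}
\begin{gathered}
dx_0=dW_0,\qquad dx_i=u_i\,dt+dW_i,\\
J_0^N=\E\int_0^3g_*(t,x^{(N)},u_0)\,dt,\qquad J_i^N=\E\int_0^3\Big[\frac12u_i^2-\one_{[2,3]}(t)\,u_0x_i\Big]dt,
\end{gathered}
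\end{equation}
where $g_*$ is given by \eqref{gstar}. These data satisfy the assumptions labelled (H2.1), (H2.2) and (H5.3) in \cite{HH}. The monotonicity condition imposed there on the leader's state equation also holds, with $G=(0,1)$, $\beta_2^1=1$ and the other constants zero.

\begin{mythm}\label{thm:mfno}
(i) For every $N$, the game \eqref{cex} has exactly one strong Stackelberg equilibrium.

(ii) In its mean field limit, every $u_0$ has a unique response, but the leader has no optimal decentralized control.

(iii) Add $\varepsilon\,dW_0'$ to every follower's state equation, where $W_0'$ is a second, independent component of the leader's Brownian motion. For every $\varepsilon\ne0$, the leader's decentralized problem has exactly one optimal pair.
\end{mythm}

\begin{proof}
For finite $N$ the diffusion matrix is the identity, and each $J_i^N$ is convex in $u_i$. So (i) follows from Theorem \ref{thm:suff}(ii).

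In the limit, the unique response is $u_1=m$, with $m$ computed in the filtration $\FF^0$. Thus $z(t)=\int_0^tm\,ds$, and the leader's cost is $I(u_0)$. By Lemma \ref{lem:fork}, its infimum is $0$ and is not attained. This proves (ii).

Part (iii) is Theorem \ref{thm:mfyes} with $\sigma={\rm diag}(1,\varepsilon)$, $\Theta=0$, $f=-\one_{[2,3]}u_0$ and $h=0$.
\end{proof}

\section{Application to unicycle-type swarm robots}

Huang and Huang \cite{HH} illustrate their theory with a control center that sends a common turning command to unicycle-type robots. For the control center they obtain necessary conditions in the deterministic mean field model. We consider the stochastic game with $N$ robots and make two changes: the command is bounded, and each heading is subject to noise of arbitrary intensity $\varepsilon>0$.

The position $q_i\in\R^2$, heading $\theta_i$ and uncontrolled angular speed $w_i$ of the $i^{th}$ robot start at zero and satisfy
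\begin{equation}\label{robot}
\left\{\begin{aligned}
dq_i&={\rm v}\,(\cos\theta_i,\sin\theta_i)\,dt,\\
d\theta_i&=(w_i+u_i+u_0)\,dt+\varepsilon\,dW_i^\theta,\\
dw_i&=\sigma_w\,dW_i^w,
\end{aligned}\right.
\end{equation}
where ${\rm v}>0$ is the ground speed and the Brownian motions are independent. Let $q_*$ be the target and $q^{(N)}$ the average position. With positive weights, the costs are
\begin{align*}
J_0^N&=\E\int_0^T\big[c_0|q^{(N)}-q_*|^2+d_0u_0^2\big]dt,\\
J_i^N&=\E\int_0^T\big[c_1|q_i-q_*|^2+e_1|q^{(N)}-q_*|^2+d_1u_i^2\big]dt .
\end{align*}

\begin{mythm}
Let $\varepsilon>0$ and let $U_0$ be a compact interval. For all $N$, $T$, $\sigma_w$ and all positive weights, the game \eqref{robot} has a pure Stackelberg equilibrium, and its Stackelberg equilibrium is unique in law. Its consistency condition system has exactly one bounded solution, whose cost is a lower bound for the control center's value.
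\end{mythm}

\begin{proof}
All controls act on the headings, so the noise is matched. The drift has bounded derivatives of every positive order. Under any controls $|q_i|\le{\rm v}T$, so the quadratic state costs may be cut off smoothly outside a ball without changing the game. After dividing $J_i^N$ by $2d_1$, both (H2.1) and (H4.1) hold.

The control $u_i$ moves only robot $i$. Hence the followers play a potential game, with
\[
2d_1\,g=c_1\sum_{j=1}^N|q_j-q_*|^2+e_1|q^{(N)}-q_*|^2
\]
on the reachable set and $G=0$. The claims follow from Theorems \ref{thm:main}, \ref{thm:fbsde} and \ref{thm:suff}(i).
\end{proof}

\end{document}
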